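# When Exploiting the Past Increases Delay in CSMA Scheduling: A Worst-case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed CSMA updates each schedule from the one used $T$ slots earlier. This lowers the variance of the service that a link receives, and it was proposed as a way to lower delay on every conflict graph. We ask whether it can raise delay instead, and by how much. We consider fixed fugacities and the steady-state mean delay of one link, with Bernoulli arrival rate $\eta$, service rate $p$ and slack $\xi=p-\eta>0$. Let $R$ be the worst-case ratio of this delay to the delay under standard CSMA, in the limit where the latter is large. We prove that $R=T\big(\frac{1-p}{1-\eta}\big)^{T-1}$ whenever $T\eta\le1$. For fixed $\eta$, small $\xi$ and every $T$, we prove that $R$ has order $\min\{T,1/(T\xi^2)\}\,e^{-\Theta(T\xi^2)}$. Thus delaying can multiply the delay by order $1/\xi$, and the order $T$ from which it is always beneficial is $\Theta(\xi^{-2})$. Six links suffice for these lower bounds. We also find the exact exponential decay rate of $R$ as $T\to\infty$, and show that the delays of the orders $1,\dots,K$ can be ranked in any prescribed way.

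## 1 Introduction

CSMA algorithms based on Glauber dynamics attain the capacity region of a wireless network with local operations [2, 3]. Their weakness is delay, since the schedule can exclude a link for a very long time [4]. Kwak, Lee and Eun [1] proposed *delayed CSMA* as a remedy. It runs $T$ independent copies of the dynamics in round-robin fashion. They proved that, under nonnegative correlations, the variance of the cumulative service over any window is non-increasing in $T$. A Gaussian approximation then predicts that the delay falls with $T$, and their simulations show large gains.

Several works quantify the benefit of many copies. Huang and Lin [5] use multiple virtual channels for the same purpose. The closest guarantee that we know is due to Lee, Yun, Shin, Yi and Yun [6, 7]. They obtain bounded per-link delay when the number of copies is logarithmic in the mixing time. In the theory of multiplexers, [8, 9] study overflow probabilities for a fixed source as the number of copies grows, and observe that the gain can reverse for sources less bursty than Poisson. Shmalo [10] recently showed that speeding up a non-reversible environment can increase a mean workload. None of these works determines the worst-case effect of a given order $T$.

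In this paper, we determine that effect for a single link under fixed fugacities. The correlation hypothesis of [1] always holds, so the variances never increase with $T$. Nevertheless, the mean delay can grow by a factor arbitrarily close to $T$, which is the largest factor possible. For example, take $T=25$, arrival rate $0.1$ and load $\eta/p=0.9$. There is a six-link network on which the delay is multiplied by more than $18$.

We also prove matching upper bounds. They involve neither the graph nor its mixing time, only the link's rates and its mean queue length $q_1$ under standard CSMA. In particular, for fixed $\eta$ and $p$, the order needed to guarantee bounded delay is $(1+o(1))\ln q_1/D(\eta\|p)$, where $D$ is the binary relative entropy. For fixed fugacities, this replaces the mixing time in [6, 7] by a quantity local to the link, and it supplies the optimal constant.

Section 2 describes the model. Section 3 constructs the networks on which delaying hurts. Section 4 presents the four main results, and Section 5 concludes. The longest proof is in the Appendix.

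## 2 Preliminaries

### 2.1 Network Model

Links are the vertices of a finite conflict graph, and schedules are its independent sets. Link $u$ has a fixed fugacity $\lambda_u>0$.

In each slot, an independent set called the *decision schedule* is drawn, i.i.d. over slots. It contains each link with positive probability. A selected link with no active neighbor becomes active with probability $\lambda_u/(1+\lambda_u)$ and idle otherwise. All other links keep their states. In our examples the decision schedule is drawn as in the simulations of [1]: each link attempts with probability $1/4$, and is selected if it attempts and no neighbor does.

This chain is standard CSMA. Its stationary law $\pi$ is proportional to the product of the fugacities of the active links.

We tag a link $v$. Its state is $\sigma(t)\in\{0,1\}$, and its service rate is $p=\mathbb E_\pi\sigma(t)$. Its arrivals $A(t)$ are i.i.d. Bernoulli($\eta$) and independent of the schedules, with $0<\eta<p$. Its queue obeys $Q(t)=[Q(t-1)+I(t)]^+$, where $I(t)=A(t)-\sigma(t)$. We write $\xi=p-\eta$.

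Let $X_t$ be the pair (schedule, arrival), and let $P$ be its transition operator. Given the decision schedule, one step resamples some coordinates from their conditional law. Hence $P$ is an average of orthogonal projections, so it is reversible and positive semidefinite. This is a standard property of heat-bath chains [11]. In particular all autocovariances are nonnegative, as assumed in [1, Proposition 4].

### 2.2 Delayed CSMA as Interleaved Chains

Delayed CSMA of order $T$ applies the same update to the schedule of slot $t-T$. In steady state, the $T$ residue classes of slots carry independent stationary copies of $X$. Let $q_T$ be the stationary mean queue length of $v$. The mean delay is $q_T/\eta$ by Little's law.

Let $I_i(k)=A_i(k)-\sigma_i(k)$ be the net input of copy $i$ at its $k$-th step, and put
$$Z_i(n)=\sum_{k=1}^n I_i(k),\qquad W(n)=\sum_{i=1}^T Z_i(n),\qquad \Delta_n(m)=\sum_{i=1}^m I_i(n+1).$$
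Loynes' formula [12] and reversibility give
$$q_T=\mathbb E M_T,\qquad M_T=\sup_{n\ge0,\ 0\le m<T}\big[W(n)+\Delta_n(m)\big].\tag{1}$$

Let $Q_i(n)=\sup_{k\ge n}[Z_i(k)-Z_i(n)]$, which has mean $q_1$. Then
$$\sup_nW(n)\le M_T\le \sup_nW(n)+T,\qquad M_T\le\sum_i Q_i(0).\tag{2}$$
We also have
$$Q_i(n-1)=Q_i(n)+I_i(n)+U_i(n),\tag{3}$$
where $U_i(n)\in\{0,1\}$ is the unused service. It equals $1$ only if $I_i(n)=-1$, and $\mathbb EU_i(n)=\xi$ by stationarity.

### 2.3 The Worst-case Ratio

Delayed CSMA is meant for links whose delay is large. We therefore define
$$R(T,\eta,p)=\lim_{x\to\infty}\ \sup\{q_T/q_1:\ q_1\ge x\},$$
where the supremum runs over all networks and tagged links with rates $\eta$ and $p$.

We use two classical inequalities.

- *Kingman's bound* [13]: a random walk whose steps have mean $-\gamma<0$ and variance $V$ has expected supremum at most $V/(2\gamma)$.
- *The maximal ergodic inequality*: for a nonnegative stationary sequence of mean $\mu$, the probability that some initial average exceeds $a$ is at most $\mu/a$.

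The incomplete rounds in (1) contribute little. For $0<\varepsilon\le\xi$,
$$\mathbb E\sup_{n,m}\big[\Delta_n(m)-\varepsilon Tn/2\big]\le \frac{9}{4\varepsilon}.\tag{4}$$
Indeed, $\operatorname{Var}I\le1/2$, so the round $n=0$ contributes at most $1/(4\xi)$ by Kingman's bound. Doob's inequality gives $\mathbb E(\max_m\Delta_n(m))^2\le2T$. Since $\sum_{n\ge1}(x-na)^+\le x^2/(2a)$, the other rounds contribute at most $2/\varepsilon$.

Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3 Networks on Which Delaying Hurts

### 3.1 Motivation and Our Approach

Suppose the network alternates very slowly between two phases. In the common phase, $v$ is served steadily at a rate barely above $\eta$. In the rare phase, $v$ is served at a much higher average rate but suffers long outages. If the outages are long enough, they account for almost all of $q_1$.

With $T$ copies, some copy is in the rare phase about $T$ times as often. During its outages, the other copies are typically in the common phase and have no spare service to offer. The backlog of an outage is thus as large as before, and it is present $T$ times as often. The variance of the service does not record that the spare service and the outages occur in the same phase.

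We now realize this picture with Glauber dynamics.

### 3.2 A Link with Long Outages

The first lemma is Kingman's argument with the usual correction from Poisson's equation.

**Lemma 1.** *Let $X$ be a finite, irreducible, stationary reversible chain. Suppose some state $o$ is reached in one step from every state with probability at least $1/B$. Let $|I|\le1$, $\bar I=I-\mathbb EI$ and $Y(n)=\sum_{t=1}^n\bar I(X_t)$. Then $V=\lim_n \mathbb EY(n)^2/n$ exists and depends continuously on the transition matrix. With an absolute constant $C$, and for $0<\gamma\le1$,*
$$V\le CB,\qquad \mathbb EY(n)^4\le CB^2(n+B)^2,\qquad \Big|\mathbb E\sup_n[Y(n)-\gamma n]-\frac V{2\gamma}\Big|\le CB.$$

**Proof:** Let $\tau\ge1$ be the first time at $o$, and put $g(x)=\mathbb E_x\sum_{t=1}^\tau\bar I(X_t)$. Then $|g|\le2B$. The cycle formula for the stationary law gives $g(o)=0$, so $g=P(\bar I+g)$. Hence
$$\zeta_t=\bar I(X_t)+g(X_t)-g(X_{t-1})$$
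are martingale differences whose partial sums are within $4B$ of $Y$. It follows that $V=\mathbb E\zeta_t^2$, which is continuous in $P$.

A sum of at most $\lceil B\rceil$ consecutive $\zeta_t$ is bounded by $8B$. This gives $V\le64B$, and Azuma's inequality for these blocks gives the fourth moment bound.

Now let $Q_t=Q_{t-1}+\bar I(X_t)-\gamma+U_t$ be the stationary queue with unused service $U_t$. It has the law of the supremum, and it has exponential tails by Azuma's inequality. Moreover $0\le U_t\le3$, $\mathbb EU_t=\gamma$ and $U_tQ_t=0$. For $H_t=Q_t+g(X_t)$ we have $H_t-U_t=H_{t-1}-\gamma+\zeta_t$. Squaring and taking expectations,
$$2\gamma\,\mathbb EH_t=V+\gamma^2-\mathbb EU_t^2+2\,\mathbb E[U_tg(X_t)].$$
The last three terms are $O(\gamma B)$, and $|H_t-Q_t|\le2B$. $\square$

Fix $\eta$ and $0<\bar s<1-\eta$. Choose $\lambda_v$ so that $\lambda_v/(1+\lambda_v)=(1+\eta+\bar s)/2$. For $s\in[0,\bar s]$, define $\beta$ by
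$$\frac{\lambda_v}{1+\lambda_v+\beta}=\eta+s.$$
Then $\beta$ stays in a compact subset of $(0,\infty)$.

For real $L\ge1$, the *$(s,L)$-path* is the graph $v-b-e$ with $\lambda_b=\beta L$ and $\lambda_e=L-1$. If $L=1$ we delete $e$. The partition function is $L(1+\lambda_v+\beta)$, so $v$ has slack $s$. We allow any decision rule that gives every independent set probability at least some $\alpha>0$.

Let $Y$ be the centered cumulative net input of $v$ on this path. Let $V$ be its asymptotic variance, and put $G(\gamma)=\mathbb E\sup_n[Y(n)-\gamma n]$.

**Lemma 2.** *With constants depending only on $\eta,\bar s,\alpha$:*

*(a) $cL\le V\le CL$.*

*(b) $G(s)\ge cL$, and $G(\gamma)\le CL/\gamma$ for $0<\gamma\le1$.*

*(c) There is $c_0\in(0,1]$ such that, for $n\ge\lceil L\rceil$ and independent copies $Y_1,\dots,Y_j$,*
$$\mathbb E\big(Y_1(n)+\dots+Y_j(n)\big)^+\ge c_0\sqrt{jnL}.$$

**Proof:** From any state, with probability at least $c/L$, exactly the active links are selected, all of them turn idle, and no packet arrives. So Lemma 1 applies with $B=CL$. This gives the upper bounds in (a) and (b).

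Put $\ell=\lceil L\rceil$. Link $b$ is active throughout the first $\ell$ steps with probability at least
$$\frac{\beta}{1+\lambda_v+\beta}\Big(\frac{\beta L}{1+\beta L}\Big)^{\ell}\ge c.$$
Given this event, the net input over these steps has mean $\eta\ell$. Hence $G(s)\ge cL$ and $\mathbb EY(\ell)^2\ge cL^2$. Since autocovariances are nonnegative, for $n\ge\ell$ we get
$$\mathbb EY(n)^2\ge\lfloor n/\ell\rfloor\,\mathbb EY(\ell)^2\ge cnL.$$
This completes (a) and (b).

The centered sum $S$ in (c) satisfies $\mathbb ES^2\ge cjnL$ and $\mathbb ES^4\le C(jnL)^2$. By Hölder's inequality, $2\mathbb ES^+=\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}$, which proves (c). $\square$

### 3.3 Switching Between Phases

Take $K\ge2$ paths $v-b_k-e_k$ that share the link $v$. Path $k$ has parameters $(s_k,L_k)$ with $s_k>0$. Add mutually conflicting links $d_1,\dots,d_K$, and let $d_k$ conflict with every $b_l$ for $l\ne k$.

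While $d_k$ is active, we say that the network is in *phase $k$*. All $b_l$ and $d_l$ with $l\neq k$ are then blocked. Thus $(v,b_k,e_k)$ evolves as an $(s_k,L_k)$-path, with $\alpha=4^{-3K-1}$.

Fix positive weights $w_1,\dots,w_K$ that sum to one. In the *frozen system*, each of the $T$ copies independently picks phase $k$ with probability $w_k$ and stays there. Let $\hat q_T$ be the value of (1) for this system. The next lemma justifies the familiar decomposition approximation [14] in our setting.

**Lemma 3.** *There is a sequence of fugacities for $d_1,\dots,d_K$ along which $q_T\to\hat q_T$ for every $T$. If $K=2$ and $s_1\ne s_2$, the slack of $v$ can be kept exactly equal to $w_1s_1+w_2s_2$.*

**Proof:** Let $\Lambda_k$ be the total weight of the schedules containing $d_k$, with the factor $\lambda_{d_k}$ omitted. Set $\lambda_{d_k}=Nw_k/\Lambda_k$ and let $N\to\infty$. The stationary law converges to that of the frozen system. The transition matrix converges to one whose closed classes are the $K$ phases.

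Every closed class has negative mean net input. So, under the limiting matrix, there is $h$ with $\max_x\mathbb E_xZ_1(h)<0$. There is then $\theta>0$ with $\max_x\mathbb E_xe^{\theta Z_1(h)}<1$. This inequality persists for large $N$. Hence $\mathbb Ee^{\theta Z_1(n)}\le C\rho^n$ with $\rho<1$, uniformly in large $N$ and in the limit.

Since $x^+\le e^{\theta x}/\theta$, the contribution of the terms $n>n_1$ to (1) tends to zero uniformly as $n_1\to\infty$. The expected maximum of the remaining terms converges. This proves the first claim.

For $K=2$, the slack is continuous in $w_2$ and converges to the strictly monotone function $(1-w_2)s_1+w_2s_2$. By the intermediate value theorem, changing the weights by $o(1)$ makes it exact. $\square$

For $K=2$ and $L_1=1$, the graph is a pentagon with one pendant link:

```
        v
      /   \
    b1     b2 --- e2
    |       |
    d2 --- d1
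```

We use it with $0<\delta<\xi<s\le\bar s$, $L>1$ and
$$(s_1,L_1)=(\delta,1),\qquad(s_2,L_2)=(s,L),\qquad w_2=w=\frac{\xi-\delta}{s-\delta}.$$
The slack is then $\xi$. The law of phase 1 does not depend on $L$. So, with $G$ and $Y$ referring to phase 2,
$$\hat q_1=wG(s)+O(1)\qquad(L\to\infty).\tag{5}$$

Let $J\sim\mathrm{Bin}(T,w)$ count the copies in phase 2. By Jensen's inequality, replacing the other copies by their means can only lower the expected supremum. Therefore
$$\hat q_T\ge\sum_{j\ge1}\mathbb P(J=j)\ \mathbb E\sup_n\Big[\sum_{i=1}^jY_i(n)-(js+T\delta)n\Big].\tag{6}$$
By (5), $\hat q_1\to\infty$. Lemma 3 then shows that $R(T,\eta,p)\ge\limsup_{L\to\infty}\hat q_T/\hat q_1$.

## 4 Delay Analysis

### 4.1 The Exact Worst Case for Small Orders

**Proposition 1.** *Every network satisfies $q_T\le Tq_1$. For all $T$ and $0<\eta<p<1$,*
$$R(T,\eta,p)\ \ge\ T\Big(\frac{1-p}{1-\eta}\Big)^{T-1},$$
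*and six-link networks suffice for this bound. Equality holds if $T\eta\le1$.*

**Proof:** The first claim follows from (2).

*Lower bound.* Fix $s=\bar s\in(\xi,1-\eta)$. The function $G$ is convex, so Lemma 2(b) gives
$$G(s+T\delta)\ge G(s)-\frac{2T\delta}{s}\,G(s/2)\ge(1-C\delta)\,G(s),$$
with $C$ independent of $L$ and $\delta$. Keeping only $j=1$ in (6) and using (5),
$$R\ge T(1-w)^{T-1}(1-C\delta).$$
Let $\delta\to0$ and then $s\to1-\eta$. Then $1-w\to1-\xi/(1-\eta)=(1-p)/(1-\eta)$.

*Upper bound.* The case $T=1$ is trivial, so let $T\ge2$ and $T\eta\le1$. We divide the unused service of each copy equally among the other copies. Copy $i$ receives
$$u_i(n)=\frac1{T-1}\sum_{j\ne i}\sum_{k=1}^nU_j(k),$$
which is independent of copy $i$. By (3),
$$W(n)=\sum_i\big[Q_i(0)-Q_i(n)-u_i(n)\big].$$

Fix $\varepsilon>0$ and an integer $\ell\ge1$, and put $a=\eta+\varepsilon$. Since $I_i+U_i\le A_i$, identity (3) also gives
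$$Q_i(0)-Q_i(n)\le\min\{Q_i(0),an\}+\sup_{n'\ge0}\sum_{k=1}^{n'}(A_i(k)-a).$$
The last term has mean at most $1/(8\varepsilon)$.

Put $N=\lceil Q_i(0)/(a\ell)\rceil$ and $h=\min\{\lfloor n/\ell\rfloor,N\}$. Then $\min\{Q_i(0),an\}\le a(h+1)\ell$ and $u_i(n)\ge u_i(h\ell)$. Hence, for every $n$,
$$\min\{Q_i(0),an\}-u_i(n)\le a\ell+\sum_{m=1}^N\big(a\ell-u_i(m\ell)+u_i((m-1)\ell)\big)^+.$$
The summands are identically distributed and independent of $N$, and $\mathbb EN\le q_1/(a\ell)+1$. Using (2), we obtain
$$q_T\le T\Big(1+\frac1{8\varepsilon}+2a\ell\Big)+Tq_1\,\mathbb E\Big(1-\frac{u_1(\ell)}{a\ell}\Big)^+.\tag{7}$$

Let $\bar U_j$ and $\bar A_j$ denote averages over the first $\ell$ steps, so that $\bar U_j\le1-\bar A_j$. Put $a'=1-\eta+T\varepsilon$. Then
$$\mathbb E(1-\bar U_j/a')^+=1-\frac{\xi-\mathbb E(\bar U_j-a')^+}{a'}\le1-\frac{\xi-\ell^{-1/2}}{a'},$$
because $\mathbb E(\bar U_j-a')^+\le\mathbb E|\bar A_j-\eta|\le\ell^{-1/2}$.

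The assumption $T\eta\le1$ gives $(T-1)a\le a'$. Also, $(1-\sum x_j)^+\le\prod(1-x_j)^+$ for $x_j\ge0$. By independence, the last expectation in (7) is at most $\big(1-(\xi-\ell^{-1/2})/a'\big)^{T-1}$. Divide (7) by $q_1$. Let $q_1\to\infty$, then $\ell\to\infty$, then $\varepsilon\to0$. $\square$

As $p\downarrow\eta$, the lower bound tends to $T$. For $T=25$, $\eta=1/10$ and $p=1/9$, it equals $25(80/81)^{24}>18$.

### 4.2 Every Ranking of the Orders Occurs

One might still hope that on each network the delay first rises and then falls with $T$. No such pattern holds.

**Proposition 2.** *Let $0<\eta<1$ and $K\ge2$, and let $(T_1,\dots,T_K)$ be any permutation of $(1,\dots,K)$. There is a network with $3K+1$ links and $p>\eta$ in which $q_{T_1}<\dots<q_{T_K}$.*

**Proof:** Use $K$ equally likely phases with $s_k=k\delta$ and $L_k>1$. Let $V_k$ be the asymptotic variance of phase $k$ at slack $0$. It is continuous in $L_k$, so by Lemma 2(a) it takes every sufficiently large value.

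Condition on the phases $k_1,\dots,k_T$ of the copies. Apply Lemma 1 to the product chain and the function $T^{-1}\sum_iI_i$, and use (2). With the $L_k$ fixed, this gives
$$\lim_{\delta\to0}2\delta\,\hat q_T=\mathbb E\,\frac{V_{k_1}+\dots+V_{k_T}}{k_1+\dots+k_T}=\frac TK\int_0^1f(z)\,\phi(z)^{T-1}dz,\tag{8}$$
where $f(z)=\sum_kV_kz^{k-1}$ and $\phi(z)=K^{-1}\sum_kz^k$.

For $T=1,\dots,K$, formula (8) defines a linear map of $(V_1,\dots,V_K)\in\mathbb R^K$. The sign-change argument of total positivity [15] shows that it is invertible. Indeed, a nonzero $f$ changes sign at $m\le K-1$ points $z_1,\dots,z_m$ of $(0,1)$. Since $\phi$ is strictly increasing,
$$\int_0^1 f(z)\prod_{j=1}^m\big(\phi(z)-\phi(z_j)\big)\,dz\ne0.$$
So $f$ cannot be orthogonal to all of $1,\phi,\dots,\phi^{K-1}$.

The map sends $V_k=k$ to $(1,\dots,1)$. Hence some positive vector near $(1,\dots,K)$ is sent to a vector with the required strict ordering. A large multiple of it is realized by suitable $L_k$. Now take $\delta$ small and apply Lemma 3. $\square$

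### 4.3 The Worst Case for All Orders

Define
$$\Phi=\min\Big\{T,\ \frac1{T\xi^2}\Big\}.$$
Note that $\Phi\le1/\xi$.

**Proposition 3.** *(a) There are absolute constants $c,C$ such that, for every network, every tagged link with $\eta<p$, and every $T$,*
$$q_T\le \frac C\xi+C\,\Phi\,e^{-cT\xi^2}\,q_1 .$$

*(b) For each $\eta\in(0,1)$ there are $\xi_0,c',C'>0$ such that, for $0<\xi\le\xi_0$ and every $T$,*
$$R(T,\eta,\eta+\xi)\ge c'\,\Phi\,e^{-C'T\xi^2}.$$
*Networks with at most six links suffice.*

**Proof:** Part (a) is proved in the Appendix. For (b), take $\bar s=(1-\eta)/2$ and $\alpha=4^{-7}$ in Lemma 2. Put $\kappa=\min\{\bar s,c_0^2/64\}$ and $\xi_0=\kappa/2$. Let $L$ be an integer.

*Case 1: $T\xi^2\le\kappa/2$.* Use the six-link network with
$$s=\kappa\min\{1,1/(T\xi)\}\ge2\xi,\qquad\delta=\xi/(2T).$$
Then $ws\le\xi$. Put $j_0=c_0^2/(16s^2)$. For $1\le j\le j_0$, evaluate the $j$-th supremum in (6) at $n=\lfloor j_0L/j\rfloor\ge L$. By Lemma 2(c), its mean is at least
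$$c_0\sqrt{jnL}-2jsn\ \ge\ \tfrac12c_0\sqrt{jnL}\ \ge\ cL/s.$$

We have $\mathbb P(J\ge1)\ge1-e^{-Tw}\ge\frac12\min\{Tw,1\}$. Since $s^2\le\kappa$ and $Tws^2\le T\xi s\le\kappa$, Markov's inequality gives
$$\mathbb P(J>j_0)\le\frac{Tws^2}{4\kappa}\le\tfrac14\min\{Tw,1\}.$$
Thus $\hat q_T\ge c\min\{Tw,1\}L/s$. On the other hand, $\hat q_1\le CwL/s+O(1)$ by (5) and Lemma 2(b). Hence
$$R\ge c\min\{T,1/w\}\ge c\min\{T,s/\xi\}\ge c\kappa\Phi.$$

*Case 2: $T\xi^2>\kappa/2$.* Use the $(\xi,L)$-path alone, for which $cL\le q_1\le CL/\xi$. Put $h=\lfloor\kappa/(2\xi^2)\rfloor$, so that $\kappa/(4\xi^2)\le h\le T$. Split the copies into at most $T/h$ groups with sizes in $[h,2h)$.

For a group of size $j$, let $S$ be the sum of its variables $Y_i(L)$. Then $\mathbb ES^+\ge c_0\sqrt jL$ and $\mathbb ES^2\le jL^2$. By the Paley–Zygmund inequality, $S\ge c_0\sqrt jL/2$ with probability at least $c_0^2/4$.

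The drift of the group is $j\xi L\le\sqrt{\kappa j}\,L\le c_0\sqrt jL/8$. So on this event its net input is at least $cL/\xi$. All groups do so together with probability at least $(c_0^2/4)^{T/h}\ge e^{-CT\xi^2}$. Therefore
$$q_T\ge\mathbb EW(L)^+\ge c\,e^{-CT\xi^2}q_1.$$
Since $\Phi\le2/\kappa$ in this case, (b) follows. $\square$

For fixed $\eta$ and small $\xi$, the worst case thus passes through three regimes.

| Order | Worst-case ratio $R$, up to constant factors |
|---|---|
| $T\le1/\xi$ | $T$ |
| $1/\xi\le T\le1/\xi^2$ | $1/(T\xi^2)$ |
| $T\ge1/\xi^2$ | $e^{-\Theta(T\xi^2)}$ |

In particular, $\max_TR=\Theta(1/\xi)$, and the largest $T$ with $R>1$ is $\Theta(1/\xi^2)$.

### 4.4 The Exact Exponent for Large Orders

Write $D(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$.

**Proposition 4.** *Fix $0<\eta<p<1$.*

*(a) For every network, every $T$ and $0<\varepsilon<\xi$,*
$$q_T\le\frac3\varepsilon+\frac{T}{1-p}\,e^{-TD(\eta+\varepsilon\|p)}\,q_1.$$

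*(b) There is a family of two-link networks with $q_1\to\infty$ and the following property. For each $\varepsilon>0$ there is $c>0$ such that $q_T\ge c\,e^{-T(D(\eta\|p)+\varepsilon)}q_1$ for all $T$, once $q_1$ is large.*

**Proof:** (a) Put $a=\eta+\varepsilon$. Let $E_i$ be the event that
$$\sum_{k=1}^n\sum_{j\ne i}\sigma_j(k)<aTn\quad\text{for some }n\ge1.$$
Let $\theta>0$. On $E_i$, Jensen's inequality shows that some initial average of the stationary sequence $\exp(-\theta\sum_{j\ne i}\sigma_j(k))$ exceeds $e^{-\theta aT}$. By the maximal ergodic inequality,
$$\mathbb P(E_i)\le\inf_{\theta>0} e^{\theta aT}(1-p+pe^{-\theta})^{T-1}\le\frac{e^{-TD(a\|p)}}{1-p}.$$

If all the $E_i$ occur, then (2) gives $M_T\le\sum_iQ_i(0)\mathbf 1_{E_i}$. Since $E_i$ is independent of copy $i$, this contributes at most $Tq_1\mathbb P(E_1)$.

If some $E_i$ fails, the first $n$ rounds offer at least $aTn$ units of service, for every $n$. Then
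$$W(n)+\Delta_n(m)\le\sum_{k\le n}\sum_{j\le T}\big(A_j(k)-\eta-\varepsilon/2\big)+\big[\Delta_n(m)-\varepsilon Tn/2\big].$$
By Kingman's bound and (4), this contributes at most $1/(4\varepsilon)+9/(4\varepsilon)$.

(b) Take two conflicting links $v,b$ with $\lambda_v=pL$ and $\lambda_b=(1-p)L-1$. The service rate of $v$ is $p$. As in Lemma 2, Lemma 1 gives $q_1\le CL$.

Fix $0<\gamma<\min\{\eta,(1-p)/2\}$, and let $n=\lfloor\gamma L\rfloor$ with $L\ge2/\gamma$. In each copy, $b$ is active throughout the first $n$ steps with probability at least
$$\Big(1-p-\frac1L\Big)\Big(1-\frac{\gamma}{1-p}\Big)\ge1-p-2\gamma.$$
If this fails in at most $(\eta-\gamma)T$ copies, the conditional mean of $W(n)$ given the schedules is at least $\gamma Tn$. Hence
$$q_T\ge\gamma Tn\ \mathbb P\big(\mathrm{Bin}(T,p+2\gamma)\le(\eta-\gamma)T\big).$$
This probability is positive for every $T$. By Cramér's theorem it equals $e^{-T(D(\eta-\gamma\|p+2\gamma)+o(1))}$. Choosing $\gamma$ small proves the bound, and the case $T=1$ shows that $q_1\to\infty$. $\square$

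It follows that
$$\lim_{T\to\infty}-\frac1T\ln R(T,\eta,p)=D(\eta\|p).$$
The proposition also gives a sharp threshold. Fix $\delta>0$. If $T\ge(1+\delta)\ln q_1/D(\eta\|p)$, then $q_T\le C(\eta,p,\delta)$ on every network. If $T\le(1-\delta)\ln q_1/D(\eta\|p)$, then $q_T\to\infty$ along the two-link family.

## 5 Conclusion

Under fixed fugacities, delayed CSMA never increases the variance of the cumulative service, yet it can multiply a link's mean delay by almost $T$. The scale that matters is set by the slack. For fixed $\eta$ and small $\xi$, orders near $1/\xi$ are the most harmful. Orders above a constant multiple of $1/\xi^2$ help every link of slack $\xi$ whose delay is large, on every graph.

Our examples use very uneven fugacities, and our results concern one link at a time. They do not cover queue-dependent fugacities, which were used in the delay simulations of [1]. The six-link example also contains an odd cycle. We do not know whether $q_T/q_1$ is bounded by an absolute constant on bipartite graphs.

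## Appendix

**Proof of Proposition 3(a):** Write $q=q_1$. All constants below are absolute. We first show that the mean queue length of one copy controls its fluctuations at every time scale. This step uses the reversibility and positivity of $P$.

**Lemma 4.** *For every $n\ge1$, $\ \mathbb EZ_1(n)^2\le n^2\big(2\xi+6\sqrt{\xi q/n}\big)$.*

**Proof:** We drop the index of the copy. Norms and inner products refer to the stationary law, and $\mathcal E(f)=\langle f,(1-P)f\rangle$.

For $\theta>0$, let $\psi(x)=\mathbb E[e^{\mathrm i\theta Q(0)}\mid X_1=x]$. By the Markov property, $\mathbb E[e^{\mathrm i\theta Q(1)}\mid X_1]=P\psi$. Identity (3) gives
$$\|\psi-e^{\mathrm i\theta I}P\psi\|_1\le\theta\xi.$$
Both functions have modulus at most one, so $\|\psi\|_2^2-\|P\psi\|_2^2\le2\theta\xi$. Since $0\le P\le1$, we have $1-P\le1-P^2$. Thus $F=\theta^{-1}\operatorname{Im}\psi$ satisfies
$$\mathcal E(F)\le2\xi/\theta.$$

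Next,
$$(1-P)F=\mathbb E\Big[\int_{Q(1)}^{Q(0)}\cos(\theta y)\,dy\ \Big|\ X_1\Big].$$
We have $|Q(0)-Q(1)|\le1$ and $1-\cos\theta y\le\theta y$ for $y\ge0$. So the integral differs from $Q(0)-Q(1)=I(1)+U(1)$ by at most $\theta(Q(0)+Q(1))/2$. Therefore
$$\|I-(1-P)F\|_1\le\xi+\theta q.$$

Let $f_n(z)=n^{-2}\sum_{j,k=1}^nz^{|j-k|}$ and $u=f_n(P)I$. Then $|u|\le1$, and $m:=\langle I,u\rangle=\mathbb EZ(n)^2/n^2$. On $[0,1]$ we have $f_n\ge0$ and $(1-z)f_n(z)\le2/n$, so $\mathcal E(u)\le2m/n$. The Cauchy–Schwarz inequality for $\mathcal E$ now gives
$$m\le\xi+\theta q+\sqrt{\mathcal E(F)\mathcal E(u)}\le\xi+\theta q+\sqrt{\frac{4\xi m}{\theta n}}.$$
Taking $\theta=m/(2q)$ yields $m\le2\xi+\sqrt{32\,\xi q/n}$. $\square$

Put $Y_i(n)=Z_i(n)+\xi n$, $S(n)=\sum_iY_i(n)$ and $S^*(n)=\max_{0\le k\le n}S(k)$. Define
$$\mu_n=\min\{1,\ \xi+\sqrt{\xi q/n}\},\qquad x_n=\frac{T\xi^2}{\mu_n},\qquad \omega_n=\mathbb E\big(S^*(n)-T\xi n/8\big)^+.$$
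By Lemma 4 and $|Z_i(n)|\le n$, we have $\operatorname{Var}Y_i(n)\le6n^2\mu_n$. Note that $\xi\le\mu_n\le1$ and that $\sqrt n\,\mu_n$ is non-decreasing.

We use Bousquet's inequality [16] in the following form. Let $H$ be the maximum, over a finite class of functions, of the sum of the function over $T$ i.i.d. variables. Suppose each function is centered, is bounded by $1$ in absolute value, and has variance at most $\nu$. Then, for $y>0$,
$$\mathbb P(H\ge\mathbb EH+y)\le\exp\Big(-\frac{y^2}{2(T\nu+2\mathbb EH)+2y/3}\Big).$$

**Lemma 5.** *If $n$ is a power of two, then $\omega_n\le C\,T\xi n\,x_n^{-1/2}e^{-cx_n}$.*

**Proof:** Each interval $(0,k]$ with $k\le n$ is a disjoint union of aligned dyadic blocks, at most one of each length $\ell$. There are $n/\ell$ blocks of length $\ell$. Summing over dyadic $\ell\le n$,
$$\mathbb ES^*(n)\le\sum_\ell\sqrt{\frac n\ell\cdot6T\ell^2\mu_\ell}\le n\sqrt{6T\mu_n}\sum_{j\ge0}2^{-j/4}\le16\,T\xi n\,x_n^{-1/2}.$$
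This proves the lemma when $x_n\le2^{16}$.

Otherwise, apply Bousquet's inequality to $H=S^*(n)/(2n)$, with the functions $Y_i(k)/(2n)$ for $0\le k\le n$. Here $\nu=3\mu_n/2$ and $\mathbb EH\le T\xi/32$, so $T\nu+2\mathbb EH\le2T\mu_n$. For $z\ge1/32$,
$$\mathbb P\big(H\ge T\xi/32+T\xi z\big)\le\exp\Big(-\frac{x_nz^2}{4+z}\Big)\le e^{-x_nz/129}.$$
Since $\omega_n=2n\,\mathbb E(H-T\xi/16)^+$, integrating over $z\ge1/32$ proves the lemma. $\square$

We now bound (1). If $T\xi<8$, then $T\le64\Phi$ and $T\xi^2<8$, so the bound $q_T\le Tq$ suffices.

Assume therefore that $T\xi\ge8$. Then $T\ge8$ and $\Phi=1/(T\xi^2)$. Let $n_0$ be the least power of two with $n_0\ge(q+8)/\xi$. We split the supremum at $n_0$.

*Short windows.* By (4) with $\varepsilon=\xi$, the terms with $n\le n_0$ contribute at most
$$\frac9{4\xi}+\mathbb E\max_{k\le n_0}\big[S(k)-T\xi k/2\big]\le\frac9{4\xi}+\sum_{n\le n_0\text{ dyadic}}\omega_n .$$

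First consider dyadic $n\le q/\xi$, and put $y_n=\frac12T\xi^{3/2}\sqrt{n/q}$. Then $x_n\ge\max\{y_n,T\xi^2\}$ and $T\xi n=4y_n^2\Phi q$. The $y_n$ form a geometric sequence of ratio $\sqrt2$. By Lemma 5, these terms sum to at most
$$C\Phi q\,e^{-cT\xi^2}\sum_ny_n^{3/2}e^{-cy_n}\le C\Phi q\,e^{-cT\xi^2}.$$

For dyadic $n$ with $q/\xi<n\le n_0$, we have $x_n\ge T\xi/2\ge4$. These terms sum to at most
$$CT\xi n_0\,e^{-cT\xi}\le C(q+8)\,Te^{-cT\xi}.$$

*Long windows.* Suppose $W(n)+\Delta_n(m)>0$ for some $n\ge n_0$. Then, for every $i$,
$$\sum_{j\ne i}Y_j(n)>(T-1)\xi n-n-T\ge T\xi n/2.$$
Let $E_i$ be the event that $\sum_{j\ne i}Y_j(n)>T\xi n/2$ for some $n\ge n_0$. It is independent of copy $i$. By (2), the long windows contribute at most
$$\sum_i\mathbb E\big[Q_i(0)\mathbf 1_{E_i}\big]=Tq\,\mathbb P(E_1).$$

Cut time into blocks of length $n_0$. Let $B_m\ge0$ be the largest increment of $\sum_{j\ne1}Y_j$ from the start of block $m$ to a point of that block. The sequence $(B_m)$ is stationary.

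An interval $(0,n]$ with $n\ge n_0$ meets at most $2n/n_0$ blocks. So on $E_1$, some initial average of $(B_m)$ exceeds $T\xi n_0/4$. The corresponding average of $(B_m-T\xi n_0/8)^+$ then exceeds $T\xi n_0/8$.

Since $Y_1$ is centered and independent of the other copies, Jensen's inequality gives $\mathbb E(B_1-T\xi n_0/8)^+\le\omega_{n_0}$. The maximal ergodic inequality and Lemma 5 yield
$$\mathbb P(E_1)\le\frac{8\,\omega_{n_0}}{T\xi n_0}\le Ce^{-cT\xi}.$$

Adding the contributions,
$$q_T\le\frac9{4\xi}+C\Phi q\,e^{-cT\xi^2}+C(q+8)\,Te^{-cT\xi}.$$
Finally, $Te^{-cT\xi}\le C/\xi$, and also $Te^{-cT\xi}=\Phi\,(T\xi)^2e^{-cT\xi}\le C\Phi\,e^{-cT\xi^2/2}$. This completes the proof of Proposition 3(a). $\square$
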